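# The Asymptotically Optimal Trade-off between Loss Overshoot and Speed for Deterministic Gradient-Only Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Momentum variants such as ICSGD-Momentum aim to converge faster and overshoot less. We determine how far any deterministic optimizer that reads only gradients can combine these aims. Suppose that, on every $L$-smooth loss that is bounded below, convex or not, the optimality gap must stay within $C\ge1$ times its initial value. Suppose also that, on $m$-strongly convex $L$-smooth losses, the gap must be reduced by a factor $\varepsilon$. We prove that, for known $m,L$, fixed $C,\varepsilon$ and $\kappa=L/m\to\infty$, the least number of gradient evaluations is

$$(1+o(1))\,\kappa\,\frac{\sqrt C\,(1-\sqrt\varepsilon)}{(\sqrt C+1)(\sqrt C+\sqrt\varepsilon)}$$

in every dimension. The lower bound is non-asymptotic and needs fast convergence on only one quadratic. It shows that the accelerated order $\sqrt\kappa$ forces the gap to grow by a factor of order $\kappa$ on some smooth nonconvex loss. The upper bound comes from a momentum method that certifies each move from gradients alone.

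**Index Terms**—Optimization algorithm, momentum, overshoot, oracle complexity, lower bound.

## 1 Introduction

Deep neural networks are usually trained by optimizers that never read the value of the loss. SGD-Momentum, the PID optimizer [2] and Adam [3] all compute their updates from gradients. So does ICSGD-Momentum, for which Zou et al. [1] propose the direction

$$\alpha g_t+(\alpha-1)\sum_{i=1}^t\mu_1^{t-i}g_i,\qquad 1<\alpha<2. \tag{1}$$

This is a parametrization of quasi-hyperbolic momentum [4], [5]. Its stated aims are faster convergence and less overshoot. The overshoot is tested on the quadratic $(x-1)^2+2$, and the method is then applied to nonconvex losses. We ask how much any rule of this kind can achieve on the quadratic while keeping overshoot under control on nonconvex losses.

A *deterministic gradient-only optimizer* starts at $x_0\in\mathbb R^d$ and chooses each $x_t$ as an arbitrary function of the gradients at $x_0,\dots,x_{t-1}$. It may know all the constants below. Let $\mathcal F_L$ be the class of functions that are bounded below and have an $L$-Lipschitz gradient. The optimizer has *overshoot factor at most $C\ge1$* if

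$$f(x_t)-\inf f\le C\,\big(f(x_0)-\inf f\big)\qquad\text{for all } f\in\mathcal F_L \text{ and } t\le N. \tag{2}$$

Overshoot is measured in the parameter in [1], [2]. We measure it in the loss, which also makes sense without a unique minimizer. The requirement is mild: on a scalar quadratic, $C=1$ still permits a parameter overshoot of 100%.

The optimizer is *$\varepsilon$-accurate* if $f(x_N)-\min f\le\varepsilon(f(x_0)-\min f)$ for every $m$-strongly convex $f\in\mathcal F_L$. Let $N^*$ be the least $N$ for which both properties can hold. Throughout,

$$\kappa=\frac Lm,\qquad c=\sqrt C,\qquad \zeta=\sqrt\varepsilon,\qquad \Gamma=\frac{c(1-\zeta)}{(c+1)(c+\zeta)}. \tag{3}$$

Without (2), $O(\sqrt\kappa\ln(2/\varepsilon))$ gradients suffice [6]. Table 1 lists related limitations of gradient methods. The results on momentum concern particular families, and the synthesis of good transients in [11] concerns linear methods.

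**TABLE 1: Overview of related limitations**

| Optimizers | Setting | Limitation |
|---|---|---|
| Heavy ball, constant parameters [7], [8], [9] | Smooth strongly convex | Worst-case rate no better than $1-8/\kappa$ |
| Standard accelerated methods [10] | Quadratics, arbitrary initial state | Distance can grow by order $\sqrt\kappa$ |
| All deterministic gradient-only [12] | Finding nonconvex stationary points | Gradient descent has optimal order |
| All deterministic gradient-only (this paper) | Strongly convex accuracy subject to (2) | $N^*\sim\kappa\Gamma$ |

The closest earlier work is that of Chewi, Bubeck and Salim [12], who hide increases of the loss between gradient queries. Our lower bound uses this idea, which is also the classical argument for quadrature lower bounds [13]. The additional issue is that the adversary must limit the initial gap while raising the final loss. Our optimizer uses inexact proximal steps with an accelerated inner solver [14] and a known smoothness inequality [15]. Running momentum until a test fails is an idea from [16], where the test uses loss values. To our knowledge, the trade-off (3) is new.

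The contributions are as follows.

1) We prove $N^*\ge(\kappa-1)\Gamma$. The bound covers (1) with exact gradients for all parameters and deterministic schedules, as well as adaptive rules and unlimited memory.

2) For $\kappa\ge2$ and $C\le\kappa$, we construct an optimizer that needs $\kappa\Gamma+O(\kappa^{3/4}C^{-1/4}\ln^2\kappa+\sqrt\kappa\ln(2/\varepsilon))$ gradients on the whole strongly convex class. Hence the constant $\Gamma$ cannot be improved.

## 2 The Details of the Lower Bound and the Matching Optimizer

### 2.1 Lower Bound Analysis

**Theorem 2.1:** Let $\kappa>1$, $C\ge1$ and $0\le\varepsilon<1$. Let $q(x)=\frac m2\|x-x^*\|^2$ with $x^*\ne x_0$. Suppose a deterministic gradient-only optimizer achieves $q(x_N)\le\varepsilon q(x_0)$ on $q$, and satisfies (2) at $t=N$. Then

$$N\ge(\kappa-1)\Gamma. \tag{4}$$

*Proof.* After a rigid motion and scaling, $m=1$, $L=\kappa$, $x_0=0$ and $x^*=(1,0,\dots,0)$. Run the optimizer on $q$. Let $X$ be the set of nonnegative first coordinates of $x_0,\dots,x_{N-1}$, so that $0\in X$ and $|X|\le N$. Put $\psi(u)=(\kappa-1)\operatorname{dist}(u,X)$ for $u\ge0$ and $\psi(u)=0$ for $u<0$. Define

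$$H(u)=\tfrac12(u-1)^2+\int_0^u\psi,\qquad f(x)=H(x^{(1)})+\tfrac12\sum_{i\ge2}(x^{(i)})^2 .$$

Then $f\in\mathcal F_L$, and $\nabla f=\nabla q$ at every query. The optimizer therefore produces the same $x_N$ on $f$.

We have $H'<0$ on $(-\infty,0]$ and $H'>0$ on $(1,\infty)$, so $H$ has a global minimizer $\xi\in(0,1]$. Let $z$ be the first coordinate of $x_N$. Accuracy gives $|1-z|\le\zeta$, and (2) gives

$$H(z)-H(\xi)\le C\,\big(H(0)-H(\xi)\big). \tag{5}$$

If $z<\xi$, replace $z$ by $\xi$, which preserves both inequalities. So assume $\xi\le z$, and write $v=1-z$. Then (5) reads

$$C\int_0^\xi\psi+\int_\xi^z\psi\le\frac P2,\qquad P=c^2-v^2-(c^2-1)(1-\xi)^2. \tag{6}$$

The half-line $[0,\infty)$ consists of at most $2N-1$ intervals on which $\psi$ is affine with slope $\pm(\kappa-1)$. Cutting also at $\xi$ divides $[0,z]$ into at most $2N$ such pieces. Since $\psi\ge0$, its integral over a piece of length $l$ is at least $(\kappa-1)l^2/2$. Weight the lengths to the left of $\xi$ by $c$ and apply Cauchy–Schwarz:

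$$C\int_0^\xi\psi+\int_\xi^z\psi\ge\frac{\kappa-1}{4N}A^2,\qquad A=c\xi+z-\xi>0. \tag{7}$$

Thus $P>0$ and $N\ge(\kappa-1)A^2/(2P)$. Set

$$p=\frac{c-v}{c+v},\qquad p'=\frac{c-1}{c+1},\qquad a=c+v,\qquad b=(c+1)(1-\xi).$$

Then $A=pa-p'b$ and $P=pa^2-p'b^2$, so

$$A^2-(p-p')P=pp'(a-b)^2\ge0 .$$

Finally, $v\le\zeta$ gives $p-p'\ge\frac{c-\zeta}{c+\zeta}-\frac{c-1}{c+1}=2\Gamma$. This proves (4). ∎

**Corollary 2.2:** The bound (4) still holds if the oracle reveals the germ of $\nabla f$ at each query, and hence all higher derivatives that exist there. It also holds for a randomized optimizer that succeeds on $q$ with positive probability and satisfies (2) almost surely for each $f$.

*Proof.* Suppose $N<(\kappa-1)\Gamma$. For any successful run on $q$, the preceding proof shows that (5) fails strictly at the first coordinate of $x_N$. In the definition of $\psi$, replace $X$ by a finite union $W\supset X$ of short open intervals with rational endpoints. As $W$ shrinks to $X$, the new $H$ converges locally uniformly to the old one, and its minimizers stay in $[0,1]$. So the violation persists for some $W$.

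Now $\nabla f=\nabla q$ near every query, which proves the first claim. There are only countably many sets $W$, so one of them gives a violation with positive probability. This proves the second. ∎

### 2.2 Convergence Analysis for Guarded Momentum

In the proof above, equality suggests two query spacings in the ratio $1:c$. Dense queries first establish that the loss has decreased. Sparse queries then spend the allowance that this decrease provides. We now carry out this plan in any dimension, without knowing the initial gap.

Let $\kappa\ge2$, $1\le C\le\kappa$ and $0<\varepsilon<1$. Scale $f$ so that $L=\kappa+1$ and $m=1+1/\kappa$. Put

$$T=\sqrt{C\kappa},\qquad \tau=\frac TL,\qquad \delta=\frac1{6\kappa^2},\qquad r_*=\frac{c+\zeta}{c+1},$$

$$n_0=\left\lceil\frac{68\,T^{3/2}}C\right\rceil,\qquad K=\left\lceil\frac{4\ln\kappa}\tau\right\rceil,\qquad J=\left\lceil\sqrt{1+T}\,\ln\frac{8(1+T)^3}{\delta^2}\right\rceil .$$

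Note that $C\le T\le\kappa$, $\tau<1$, $m\tau\le1$ and $\zeta<r_*<1$.

**The guard.** Visited points receive labels $U(x)\ge f(x)-f(x_0)$, starting from $U(x_0)=0$. A label passes from $x$ to $y$ by either of the rules

$$U(y)=U(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2, \tag{8}$$

$$U(y)=U(x)+\tfrac12\langle\nabla f(x)+\nabla f(y),y-x\rangle+\tfrac L4\|y-x\|^2. \tag{9}$$

Both are valid for every $f\in\mathcal F_L$. For (9), bound the directional derivative on each half of the segment using the nearer endpoint. Rule (8) can be evaluated before $y$ is visited.

Let $D$ be the largest value of $-U$ recorded so far. A move is *permitted* if its label from (8) is at most $(C-1)D$. If a planned move is not permitted, the optimizer halts, meaning that it repeats its current point.

**Momentum runs.** A run from $z_0$ with parameters $(\nu,Q,n)$ uses

$$F=f+\tfrac\nu2\|\cdot-z_0\|^2,\qquad \Lambda=L+\nu,\qquad \beta=\frac{\sqrt Q-1}{\sqrt Q+1}.$$

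Starting from $w_0=z_0$, it computes

$$w_{j+1}=z_j-\nabla F(z_j)/\Lambda,\qquad z_{j+1}=w_{j+1}+\beta(w_{j+1}-w_j),$$

except that $z_n=w_n$. It visits $z_1,\dots,z_n$ and labels them successively by (8).

**Stage 1.** Take $n_0$ gradient steps of size $1/L$, labelled by (8), and call the result $y_0$. Put $G=\gamma_0=\|\nabla f(y_0)\|$ and $\phi_0=0$. Halt if $G=0$.

**Stage 2.** For $k=1,\dots,K$, let $y_k$ be the end of a run from $y_{k-1}$ with parameters $(1/\tau,1+T,J)$. Write $y_k-y_{k-1}=\ell_ke_k$ with $\|e_k\|=1$, and put $\gamma_k=-\langle\nabla f(y_k),e_k\rangle$. Halt unless

$$\ell_k>0,\qquad\gamma_k>0,\qquad\gamma_k+\ell_k\le\gamma_{k-1}. \tag{10}$$

Define

$$\phi_k=\phi_{k-1}+\gamma_k\ell_k+\frac{\ell_k^2}2,\qquad \rho_k=\sqrt{\gamma_k^2+2\phi_k},\qquad r_k=\frac{\gamma_k}{\rho_k},\qquad r_k^+=\frac{\gamma_k+\ell_k}{\rho_k}.$$

If $r_k\le\zeta$, halt at $y_k$. Otherwise *walk* the segment from $y_{k-1}$ to $y_k$ as follows.

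If $r_k<r_*<r_k^+$, first cut the segment at distance $\rho_k(r_*-r_k)$ from $y_k$. Give the cut point the value $\gamma=r_*\rho_k$, and treat the two parts as consecutive segments. This preserves (10) and the values of $\phi,\rho,r$ at $y_k$.

Each segment is now either *fine* ($r_k\ge r_*$) or *coarse* ($r_k^+\le r_*$). Set

$$\sigma_k=\begin{cases}(1+\zeta/c)\rho_k&\text{if fine},\\(c+\zeta)\rho_k&\text{if coarse},\end{cases}\qquad n_k=\left\lceil\frac{L\ell_k}{2\sigma_k}\right\rceil. \tag{11}$$

Traverse the segment in $n_k$ equal moves. Check each move by (8), and relabel the new point by (9) once its gradient is known. From then on, $U(y_k)$ denotes the label obtained from this walk.

**Stage 3.** Make a run from $y_K$ with parameters $(0,\kappa,\lceil\sqrt\kappa\ln(2/\varepsilon)\rceil)$, and halt.

We call this optimizer *guarded momentum*. The first estimate controls the labels within a run.

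**Lemma 2.3:** Suppose $f\in\mathcal F_L$ is convex and $F$ is $(\Lambda/Q)$-strongly convex. Let $E=F(z_0)-\min F$. Then

$$F(z_n)-\min F\le2Ee^{-n/\sqrt Q},\qquad U(z_j)-U(z_0)\le12\sqrt Q\,E\quad(0\le j\le n).$$

*Proof.* Nesterov's bound [6, Sec. 2.2.1] states that

$$F(w_j)-\min F\le(1-Q^{-1/2})^j\Big(E+\frac\Lambda{2Q}\|z_0-\arg\min F\|^2\Big).$$

The last factor is at most $2E$ by strong convexity, which gives the first claim.

Let $v_j=w_j-w_{j-1}$ and $v_0=0$. Smoothness and convexity give

$$F(w_{j+1})\le F(w_j)+\langle\nabla F(z_j),z_j-w_j\rangle-\frac{\|\nabla F(z_j)\|^2}{2\Lambda}=F(w_j)+\frac\Lambda2\big(\beta^2\|v_j\|^2-\|v_{j+1}\|^2\big).$$

Summing and using $1-\beta^2\ge Q^{-1/2}$, we obtain

$$F(w_j)\le F(z_0),\qquad \Lambda\|v_j\|^2\le2E,\qquad \Lambda\sum_j\|v_j\|^2\le2\sqrt Q\,E .$$

Since $\|\nabla F(w_j)\|^2\le2\Lambda E$ and $\|z_j-w_j\|\le\|v_j\|$, smoothness yields

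$$f(z_j)\le F(z_j)\le F(z_0)+3E=f(z_0)+3E.$$

Also $\|z_{j+1}-z_j\|\le2\|v_{j+1}\|+\|v_j\|$, so $\frac L2\sum_j\|z_{j+1}-z_j\|^2\le9\sqrt Q\,E$. By convexity, the inner products in (8) up to $z_j$ sum to at most $f(z_j)-f(z_0)$. The second claim follows. ∎

**Theorem 2.4:** Let $\kappa\ge2$, $1\le C\le\kappa$ and $0<\varepsilon<1$. In every dimension, guarded momentum has overshoot factor at most $C$ and is $\varepsilon$-accurate with

$$N\le\kappa\Gamma+O\big(\kappa^{3/4}C^{-1/4}\ln^2\kappa+\sqrt\kappa\ln(2/\varepsilon)\big). \tag{12}$$

The implied constant is absolute.

*Proof.* **Step 1: Overshoot.** For every $f\in\mathcal F_L$, validity of the labels gives $0\le D\le f(x_0)-\inf f$. A permitted move to $y$ has $f(y)\le f(x_0)+(C-1)D$. Hence (2) holds at every visited point, including those inside the runs.

**Step 2: Number of moves.** Put $\rho_0=G$ and $r_0=1$. We have $\rho_k^2=(\gamma_k+\ell_k)^2+2\phi_{k-1}$. For fixed $\phi\geq 0$, both $\sqrt{\gamma^2+2\phi}$ and $\gamma/\sqrt{\gamma^2+2\phi}$ are nondecreasing in $\gamma>0$. So (10) implies

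$$\rho_k\le\rho_{k-1},\qquad r_k<r_k^+\le r_{k-1}. \tag{13}$$

The definitions also give

$$\ell_k=\rho_k(r_k^+-r_k),\qquad 2\phi_k=\rho_k^2(1-r_k^2),\qquad 2\phi_{k-1}=\rho_k^2\big(1-(r_k^+)^2\big). \tag{14}$$

By (13), the intervals $[r_k,r_k^+]$ have disjoint interiors. Thus at most one cut is made, and fine segments precede coarse ones. For walked segments, the fine intervals lie in $[r_*,1]$ and the coarse ones in $[\zeta,r_*]$. The walks therefore use at most

$$K+1+\frac{L}{2(c+\zeta)}\big[c(1-r_*)+(r_*-\zeta)\big]=K+1+(\kappa+1)\Gamma$$

moves. The other moves number at most $n_0+KJ+\lceil\sqrt\kappa\ln(2/\varepsilon)\rceil$. Since $n_0=O(\kappa^{3/4}C^{-1/4})$ and $KJ=O(\kappa T^{-1/2}\ln^2\kappa)$, this proves (12).

For the rest of the proof, $f$ is $m$-strongly convex. We analyze the planned moves with the guard switched off and show that it would never intervene. The moves of Stage 1 have nonpositive labels and are permitted. If $G=0$, then $y_0$ is optimal, so assume $G>0$.

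**Step 3: Geometry of the segments.** Consider the run from $y_{k-1}$, and suppose inductively that $g=\nabla f(y_{k-1})\ne0$. Here $Q=\Lambda\tau$ and $E\le\tau\|g\|^2/2$. Lemma 2.3 and the choice of $J$ give

$$\|\nabla F(y_k)\|^2\le2Qe^{-J/\sqrt Q}\|g\|^2\le\Big(\frac\delta{2Q}\Big)^2\|g\|^2 .$$

Because $\|g\|\le\|\nabla F(y_k)\|+\Lambda\ell_k$, it follows that $\|g\|\le2\Lambda\ell_k$. Hence $\ell_k>0$ and

$$\|\nabla f(y_k)+\ell_ke_k/\tau\|=\|\nabla F(y_k)\|\le\delta\ell_k/\tau .$$

Taking the components along and orthogonal to $e_k$, we get

$$(1-\delta)\frac{\ell_k}\tau\le\gamma_k\le(1+\delta)\frac{\ell_k}\tau,\qquad \|\nabla f(y_k)\|\le\frac{\gamma_k}{1-\delta}. \tag{15}$$

In particular $\gamma_k>0$, which continues the induction. The last inequality in (15) also holds for $k=0$.

Strong convexity gives $\gamma_k+m\ell_k\le\|g\|$. Using (15), $m\le1/\tau$ and $3\delta/\tau\le1/\kappa$, we find

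$$\gamma_{k-1}\ge(1-\delta)(\gamma_k+m\ell_k)\ge\gamma_k+(m-3\delta/\tau)\ell_k\ge\gamma_k+\ell_k .$$

So test (10) always passes. Moreover $\gamma_k\le\gamma_{k-1}/(1+\tau/2)\le e^{-\tau/4}\gamma_{k-1}$, which gives $\gamma_K\le G/\kappa$ if Stage 3 is reached.

Strong convexity and (15) further imply

$$\langle\nabla f(y_k-ue_k),e_k\rangle\le-\gamma_k-u\quad(0\le u\le\ell_k),\qquad \ell_k\le2\tau G. \tag{16}$$

Both parts of a cut segment inherit (16). Finally, $m(1-\delta)^2\ge1$, so at the ends of the runs

$$f(y_k)-\min f\le\frac{\|\nabla f(y_k)\|^2}{2m}\le\frac{\gamma_k^2}2 . \tag{17}$$

**Step 4: Labels at the ends of the walks.** In this step, number the walked segments after the cut has been made. Let $V_k=U(y_k)-U(y_0)$. The spacing on segment $k$ is $h_k=\ell_k/n_k\le2\sigma_k/L$. The trapezoid rule is exact for the affine bound in (16), so summing (9) gives

$$V_k-V_{k-1}\le\tfrac12\sigma_k\ell_k-(\phi_k-\phi_{k-1}). \tag{18}$$

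By (13) and (14),

$$\rho_k\ell_k=\frac{2\phi_k}{1+r_k}-\frac{2\phi_{k-1}}{1+r_k^+}\le\frac{2\phi_k}{1+r_k}-\frac{2\phi_{k-1}}{1+r_{k-1}} .$$

Thus (18) telescopes over the fine segments. For every fine $k$,

$$V_k\le-\phi_k\,\frac{r_k-\zeta/c}{1+r_k}\le0. \tag{19}$$

Suppose there are coarse segments. The first segment is fine because $r_1^+=1$. Let $j$ be the last fine index and put $s=r_{j+1}^+$, so that $\zeta<s\le r_*\le r_j$. For coarse $k$, (14) turns (18) into

$$V_k-V_{k-1}\le\rho_k^2\int_{r_k}^{r_k^+}\Big(\frac{c+\zeta}2-u\Big)\,du .$$

The integrand is nonnegative for $u\le r_*$, since $c\ge1$. Also $\rho_k^2\le\rho_{j+1}^2=2\phi_j/(1-s^2)$. Summing over the disjoint intervals in $[\zeta,s]$ gives

$$V_k-V_j\le\phi_j\,\frac{(s-\zeta)(c-s)}{1-s^2}.$$

The choice of $r_*$ ensures that

$$c(cs-\zeta)(1-s)-(s-\zeta)(c-s)=s(c^2-1)(r_*-s)\ge0 .$$

The function $(u-\zeta/c)/(1+u)$ is increasing for $u\ge0$. Together with (19), this yields

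$$V_k-V_j\le C\phi_j\,\frac{s-\zeta/c}{1+s}\le C\phi_j\,\frac{r_j-\zeta/c}{1+r_j}\le-CV_j. \tag{20}$$

**Step 5: Every move is permitted.** Gradient steps of size $1/L$ do not increase the gradient norm of a convex $L$-smooth function, by co-coercivity. Hence $R=-U(y_0)\ge n_0G^2/(2L)$, and

$$CR\ge B:=34\,T^{3/2}G^2/L .$$

For $k=0$ or fine $k$, (19) gives $U(y_k)+CR\le(C-1)R$. For coarse $k$, (20) gives $U(y_k)+CR\le(C-1)(R-V_j)$. The numbers $R$ and $R-V_j$ are values of $-U$ already recorded. So, at $y_0$ and at the end of every walk,

$$U(y_k)+B\le(C-1)D. \tag{21}$$

It remains to show that no run or walk raises its starting label by more than $B$.

- In a run of Stage 2, the starting gradient has norm at most $2G$ by (15), so $E\le2\tau G^2$. Lemma 2.3 bounds the increase by $24\sqrt{2T}\,\tau G^2\le B$.
- In a walk, all directional derivatives are negative by (16). Each label, including the provisional label (8), exceeds the starting label by at most $\frac L2n_kh_k^2\le\sigma_k\ell_k\le4cTG^2/L$. This is at most $B$ because $c\le\sqrt T$.
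- In Stage 3, (17) gives $E\le G^2/(2\kappa^2)$. The increase is at most $6\kappa^{-3/2}G^2\le B$.

Therefore the guard never intervenes.

**Step 6: Accuracy.** Integrating (16) gives $f(x_0)-f(y_k)\ge f(y_0)-f(y_k)\ge\phi_k$. If the optimizer halts because $r_k\le\zeta$, then (17) implies

$$\frac{f(y_k)-\min f}{f(x_0)-\min f}\le\frac{\gamma_k^2}{\gamma_k^2+2\phi_k}=r_k^2\le\varepsilon .$$

Otherwise Stage 3 starts with $f(y_K)\le f(x_0)$, and Lemma 2.3 gives the required accuracy. ∎

**Corollary 2.5:** Fix $0<\varepsilon<1$ and let $\kappa\to\infty$. If $1\le C=o(\kappa/\ln^8\kappa)$, and in particular if $C$ is fixed, then $N^*=(1+o(1))\kappa\Gamma$ uniformly in the dimension.

*Proof.* We have $\Gamma\ge(1-\zeta)/(4c)$. The error term in (12), divided by $\kappa\Gamma$, is therefore $O_\varepsilon((C/\kappa)^{1/4}\ln^2\kappa)=o(1)$. Theorem 2.1 gives the matching lower bound. ∎

### 2.3 Pseudo-code for Guarded Momentum

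**Algorithm 1** Guarded momentum

**Input:** $x_0,m,L,C,\varepsilon$, scaled as in Section 2.2.
**Output:** The last visited point.

Before every move, evaluate (8) and halt if the label exceeds $(C-1)D$.

1. Take $n_0$ gradient steps to obtain $y_0$. Halt if $\nabla f(y_0)=0$.
2. **For** $k=1,\dots,K$:
   - Obtain $y_k$ from a run at $y_{k-1}$ with parameters $(1/\tau,1+T,J)$.
   - Halt if (10) fails or $r_k\le\zeta$.
   - Cut the segment if $r_k<r_*<r_k^+$.
   - Walk each part with the spacing (11), updating labels by (9).
3. Make a run from $y_K$ with parameters $(0,\kappa,\lceil\sqrt\kappa\ln(2/\varepsilon)\rceil)$.

## 3 Examples and Discussions

The numbers in this section are computed from the theorems. No training experiments were run.

### 3.1 Function Optimization

The test function $(x-1)^2+2$ of [1] has $m=2$. Suppose an optimizer must also handle losses with $L=2002$, so that $\kappa=1001$. Ask it to reduce the gap on the test function to 1%.

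With overshoot factor $1$, Theorem 2.1 requires at least $410$ gradients. If the optimizer succeeds within $100$ gradients, then $\Gamma\le0.1$, which forces $C>62$. In that case there is an $L$-smooth loss on which it observes exactly the same gradients and multiplies its gap by more than $62$. No choice of collision factor, momentum coefficient or deterministic schedule avoids this.

In general, reducing the gap on $q$ to one quarter in $N$ steps forces

$$C\ge\Big(\frac{\kappa-1}{8N}\Big)^2 .$$

Thus $N=O(\sqrt\kappa)$ requires $C=\Omega(\kappa)$. Conversely, Theorem 2.4 with $C=\kappa$ attains the accelerated order up to logarithms.

### 3.2 Comparison with Gradient Descent

Gradient descent with step $2/(L+m)$ has overshoot factor $1$ and needs about $\frac\kappa4\ln(1/\varepsilon)$ steps on $q$. The optimum for $C=1$ is

$$N^*\sim\frac\kappa2\tanh\Big(\frac14\ln\frac1\varepsilon\Big).$$

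For accuracy 1%, the largest possible speed-up at $C=1$ therefore tends to about $2.81$ as $\kappa$ grows. Table 2 gives further values.

**TABLE 2: Gradient evaluations divided by $\kappa$, as $\kappa\to\infty$**

| | $\varepsilon=1/4$ | $\varepsilon=1/100$ | Subsequent limit $\varepsilon\to0$ |
|---|---|---|---|
| Gradient descent on $q$ | 0.347 | 1.151 | $\infty$ |
| Optimum, $C=1$ | 0.167 | 0.409 | $1/2$ |
| Optimum, $C=4$ | 0.133 | 0.286 | $1/3$ |
| Optimum, $C=100$ | 0.043 | 0.081 | $1/11$ |

### 3.3 Scope of the Results

The obstruction comes from negative curvature. Suppose (2) is required only for those $f\in\mathcal F_L$ for which $f+\frac{L^-}2\|\cdot\|^2$ is convex, where $L^-\ge0$. Giving $\psi$ the slope $\min\{\kappa-1,1+L^-/m\}$ in the proof of Theorem 2.1 yields

$$N\ge\min\{\kappa-1,\,1+L^-/m\}\,\Gamma .$$

We do not claim that this variant is sharp.

The lower bound does not cover optimizers that read loss values. Nor does it cover randomized optimizers that satisfy (2) only in expectation or with a positive failure probability. Both resources help in the related problem of [12]. Guarded momentum needs exact gradients and the constants $m$ and $L$, and its lower-order terms are large. Its purpose is to show that $\Gamma$ is the correct constant.

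## 4 Conclusions

For deterministic gradient-only optimizers, a fixed bound $C$ on loss overshoot over all smooth losses makes strongly convex optimization cost $(1+o(1))\kappa\Gamma$ gradients at fixed accuracy. The constant $\Gamma$ tends to $1/(1+\sqrt C)$ as the accuracy improves. This limits every deterministic gradient-only refinement of ICSGD-Momentum, and guarded momentum attains the limit to leading order.
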